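# Leave-one-out tuning of local averaging classification rules under a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study naive kernel, cubic partitioning and nearest neighbor classifiers whose smoothing parameter minimizes the number of leave-one-out errors. Assume only a margin condition with exponent $\alpha$, in the form which for $\alpha>0$ gives no mass to points with a posteriori probability $1/2$. Then the selected rule satisfies an oracle inequality with remainder $n^{-(1+\alpha)/(3+\alpha)+o(1)}$, and this exponent cannot be improved. Suppose also that the features lie in $[0,1]^d$ and that the a posteriori probability is Hölder continuous of order $p\le1$. If $p<d$, the selected rule attains the minimax rate up to a constant, without knowing $p$ or $\alpha$ and without any density assumption. If $p=d=1$, it misses that rate by at least a power of $\log n$. For uniformly distributed features on the unit interval, the selected partitioning rule can be slower by a power of $n$ than the rule with a deterministic cell width.

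*Key words and phrases:* classification, cross-validation, deleted estimate, margin condition, oracle inequality, rate of convergence.

## 1 Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random pair $(X,Y)$ in $\mathbb R^d\times\{0,1\}$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf P\{Y=1\mid X=x\}$. The error probability $L(f)=\mathbf P\{f(X)\ne Y\}$ takes its smallest value $L^*$ at $f^*=1_{\{m>1/2\}}$, and

$$L(f)-L^*=2\int|m-1/2|\cdot1_{\{f\ne f^*\}}\,d\mu.\tag{1}$$

Margin conditions, introduced by Mammen and Tsybakov (1999), bound the probability that $|m(X)-1/2|$ is small and allow rates faster than $n^{-1/2}$.

Kohler and Krzyżak (2007) derived such rates for kernel, partitioning and nearest neighbor rules. For bounded $X$, Hölder smoothness $p\le1$ and margin exponent $\alpha$, they obtained $n^{-p(1+\alpha)/(p(3+\alpha)+d)}$. For a density bounded away from zero they obtained

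$$n^{-\frac{p(1+\alpha)}{2p+d}}.\tag{2}$$

Both bounds carry logarithmic factors for nearest neighbors. Without a lower bound on the density, the minimax rate is

$$n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d}}\tag{3}$$

(Audibert and Tsybakov (2007)). Kpotufe and Martinet (2021) showed that the nearest neighbor rule with a suitable $k$ attains (3), up to a logarithm when $p=d=1$. Further results are in Chaudhuri and Dasgupta (2014), Gadat, Klein and Marteau (2016), Döring, Györfi and Walk (2018) and Csáji et al. (2023).

The right smoothing parameter depends on $p$, on $\alpha$ and on $\mu$. This dependence can be removed by splitting the sample (Blanchard and Massart (2006), Lecué (2007)). With polynomially many candidates, the price is a remainder of order $(\log n/n)^{(1+\alpha)/(2+\alpha)}$, and the rules are trained on only part of the data. The textbook procedure is different: one minimizes the leave-one-out error count, also called the deleted estimate, and uses the winner on the whole sample. We ask whether the fast rates survive this choice.

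The available bounds do not answer the question. Rogers and Wagner (1978) and Devroye and Wagner (1979) bounded the mean squared error of the deleted estimate of a single rule; see also Devroye, Györfi and Lugosi (1996), Chapters 24–26. For $k$ nearest neighbors, Celisse and Mary-Huard (2018) proved a variance bound of order $k^{3/2}/n$ and tail bounds of the form $\exp(-cnt^2/k^2)$. These are void for large $k$ and do not improve under a margin condition. Tied votes cause large fluctuations of the deleted estimate, an effect recently quantified by Nachum, Urbanke and Weinberger (2025). Hall and Kang (2005) argued against the criterion in smooth kernel discrimination problems. The positive results of Li (1984) and Azadkia (2019) concern the squared loss. We know of no fast rate for local averaging rules tuned by the deleted misclassification count.

We prove a margin-adaptive oracle inequality for this procedure and show that its remainder has the right exponent, $(1+\alpha)/(3+\alpha)$. It follows that leave-one-out tuning attains (3) up to a constant if and only if $p<d$, and that it attains (2) when $p(1+\alpha)<d$.

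The main tool is a one-sided deviation inequality whose size is governed by the *realized* number of points at which a rule disagrees with the Bayes rule. Section 2 states the results and Section 3 contains the proofs.

## 2 Main results

We consider three families $\{f_{n,\theta}:\theta\in\Theta_n\}$, $n\ge2$. In each of them $f_{n,\theta}(x)=1$ if and only if strictly more than half of the voters for $x$ have label 1. The voters are as follows.

- **(K)** The sample points in the closed ball $S_{x,h}$ of radius $h$ about $x$, where $\theta=h\in(0,\infty)$.
- **(P)** The sample points in the cube $\prod_i[j_ih,(j_i+1)h)$, $j\in\mathbb Z^d$, that contains $x$, where $\theta=h\in\{1,1/2,\dots,1/n\}$.
- **(N)** The $k$ nearest neighbors of $x$, with distance ties broken by index, where $\theta=k\in\{1,\dots,n-1\}$.

Let $f^{(i)}_\theta$ be the rule computed without $(X_i,Y_i)$, and let $\hat\theta$ be any measurable minimizer over $\Theta_n$ of

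$$\hat L_n(\theta)=\frac1n\sum_{i=1}^n1_{\{f^{(i)}_\theta(X_i)\ne Y_i\}}.$$

Put $\hat f_n=f_{n,\hat\theta}$ and

$$R_n=\mathbf EL(\hat f_n)-L^*,\qquad R_n^*=\inf_{\theta\in\Theta_n}\mathbf EL(f_{n-1,\theta})-L^*.$$

Thus $R_n^*$ is the excess risk of the best deterministic parameter with $n-1$ observations. We use the following assumptions.

**(A1)** For some $\bar c>0$ and $\alpha\ge0$, $\ \mathbf P\{|m(X)-1/2|\le t\}\le\bar c\,t^\alpha$ for all $t>0$.

**(A2)** $X\in[0,1]^d$ a.s.

**(A3)** For some $0<p\le1$ and $C>0$, $\ |m(x)-m(z)|\le C\|x-z\|^p$ on $[0,1]^d$.

**(A4)** $X$ has a density which is bounded away from zero on $[0,1]^d$.

For $\alpha>0$, (A1) implies $\mathbf P\{m(X)=1/2\}=0$. Kohler and Krzyżak (2007) do not require this; see Remark 2.

Our first result needs neither smoothness nor boundedness.

**Theorem 1** *Assume (A1). For each of the three families, all $\eta>0$, $0<\epsilon\le1$ and $n\ge2$,*

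$$R_n\le(1+\epsilon)R_n^*+\frac{c}{\epsilon^2}\,n^{-\frac{1+\alpha}{3+\alpha}+\eta},$$

*where $c$ depends only on $\alpha$, $\bar c$ and $\eta$.*

In Theorems 2–5, the constants $c>0$ depend only on $d$, on $\eta$ and on the constants in the assumptions.

**Theorem 2** *Assume (A1), (A2) and (A3). If $p<d$, then for each of the three families*

$$R_n\le c\cdot n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d}}.$$

*If $p=d=1$, then $R_n\le c\cdot n^{-(1+\alpha)/(3+\alpha)+\eta}$ for every $\eta>0$. In both cases, for $\bar c\ge4^\alpha+1$ and $C\ge1$, the minimax excess risk over all distributions satisfying (A1)–(A3) is of exact order (3).*

The same classifier also profits from a lower bound on the density.

**Theorem 3** *Assume (A1)–(A4). If $p(1+\alpha)<d$, then for each of the three families*

$$R_n\le c\cdot n^{-\frac{p(1+\alpha)}{2p+d}}.$$

*If $p(1+\alpha)\ge d$, then $R_n\le c\cdot n^{-(1+\alpha)/(3+\alpha)+\eta}$ for every $\eta>0$.*

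Next we show that the exponent in Theorem 1 is sharp. In the following two theorems $\bar c=4^\alpha+1$ and $C=1$, and the distribution depends on $n$.

**Theorem 4** *Let $\alpha\ge0$, $0<p\le1$ and $d\ge1$. For each of the three families and all large $n$, there is a distribution satisfying (A1)–(A3) for which*

$$R_n^*\le e^{-(n-1)/8}\qquad\text{and}\qquad R_n\ge c\cdot\left(\frac{\log n}{n}\right)^{\frac{1+\alpha}{3+\alpha}}.$$

For $p=d=1$, the rate (3) equals $n^{-(1+\alpha)/(3+\alpha)}$. So this is the only case of (A1)–(A3) in which leave-one-out tuning fails to be minimax rate optimal. Under (A4) the loss can be polynomial.

**Theorem 5** *Let $d=1$, $0<p\le1$, $0\le\alpha\le1/p$ and $\eta>0$, and let $X$ be uniform on $[0,1]$. For all large $n$ there is an $m$ satisfying (A1) and (A3) such that, for the family (P),*

$$R_n\ge c\cdot n^{-\frac{1+\alpha}{3+\alpha}-\eta}.$$

This is slower than (2) by a power of $n$ when $p(1+\alpha)>1$ and $\eta$ is small. For $p=\alpha=1$, a deterministic cell width gives $n^{-2/3}$, while the worst case of leave-one-out tuning is $n^{-1/2+o(1)}$.

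Theorem 1 rests on the following inequality. We write $[N]=\{1,\dots,N\}$.

**Theorem 6** *Let $\sigma_1,\dots,\sigma_N$, $N\ge2$, be independent and uniform on $\{0,1\}$, and put $\xi_i=2\sigma_i-1$. Let $I\subseteq[N]$. For $i\in I$, fix a set $A_i\subseteq[N]\setminus\{i\}$ and an integer $\tau_i$, and put*

$$W=\Big\{i\in I:\sum_{j\in A_i}\sigma_j>\tau_i\Big\}.$$

*For all $\eta,\gamma>0$ there is a constant $c$, depending only on $\eta$ and $\gamma$, such that*

$$\mathbf P\Big\{\sum_{i\in W}\xi_i>c\,N^\eta|W|^{2/3}\Big\}\le c\,N^{-\gamma}.$$

Fast rates require the random quantity $|W|$ here, rather than $N$. There is no corresponding bound for the lower tail. If $N$ is even, $I=[N]$, $A_i=[N]\setminus\{i\}$ and $\tau_i=N/2-1$, then the sum equals $-N/2$ with probability of order $N^{-1/2}$.

**Remark 1.** If $R_n^*$ exceeds $n^{-(1+\alpha)/(3+\alpha)}$ by a power of $n$, Theorem 1 gives $\limsup R_n/R_n^*\le1$. Its proof uses no geometry. It remains valid in any separable metric space, and also if the metric is selected along with $\theta$ from $n^a$ given metrics, with $c$ then depending on $a$.

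**Remark 2.** Suppose that only $\mathbf P\{0<|m(X)-1/2|\le t\}\le\bar c\,t^\alpha$ is assumed. The bounds on $R_n^*$ in Section 3.2 still hold, and Theorem 1 applies with exponent $0$. Hence the rates (2) and (3) in Theorems 2 and 3 persist whenever they are slower than $n^{-1/3}$. We prove no faster rate in this case.

**Remark 3.** The exponent has a simple informal explanation. Without tied votes, the deleted estimate equals the resubstitution estimate, which is too optimistic. Ties correct this on average, but they are rare. With $k$ voters per cell there are about $nk^{-1-\alpha/2}$ cells in which the decision is in doubt, and each is tied with probability about $k^{-1/2}$. So the correction is typically absent once $k$ exceeds $n^{2/(3+\alpha)}$.

**Remark 4.** We do not determine the factor between the powers of $\log n$ in Theorem 4 and $n^\eta$ in Theorem 1. Theorem 5 is proved only for (P), and kernels other than the naive one are not treated.

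## 3 Proofs

The constant $c$ may change from line to line. Theorem 6 is used in Section 3.1 and is proved, independently of the other results, in Section 3.5.

### 3.1 Proof of Theorem 1

Put

$$\hat R_n(\theta)=\hat L_n(\theta)-\frac1n\sum_{i=1}^n1_{\{f^*(X_i)\ne Y_i\}},\qquad D_n=\mathbf P\{\hat f_n(X)\ne f^*(X)\}.$$

**Lemma 1** *For every distribution and every $\eta>0$, with $c$ depending only on $\eta$,*

$$R_n\le\mathbf E\hat R_n(\hat\theta)+c\,n^\eta\left(n^{-1/3}D_n^{2/3}+n^{-1}\right).$$

**Proof.** Take $N=2n$ independent copies of $(X,Y)$ and select a uniformly random subset of $n$ indices, encoded by $\sigma\in\{0,1\}^N$. The selected pairs, in the order of their indices, form the training sample. The others form an independent test sample.

Let $r_i(\theta)=1$ if the rule trained on the selected points other than $i$ classifies $(X_i,Y_i)$ correctly, and $r_i(\theta)=0$ otherwise. For selected $i$ this rule is the deleted rule. For the other $i$ it is $f_{n,\theta}$.

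Condition on the $N$ pairs. Fix a class $y$ and condition also on the $\sigma_j$ with $Y_j\ne y$. For $Y_i=y$ we have

$$r_i(\theta)=1\quad\Longleftrightarrow\quad\sum_{j\in A_i}\sigma_j>\tau_i,\tag{4}$$

where $\tau_i$ and $A_i\subseteq\{j\ne i:Y_j=y\}$ are determined by the conditioning, as follows.

- For (K) and (P), $A_i$ consists of the other points of class $y$ in the ball or cell. The threshold $\tau_i$ is the number of selected points of the opposite class there, minus one if $y=0$.
- For (N), put $k_1=\lfloor k/2\rfloor+1$ and $k_0=k+1-k_1$. The rule decides for $y$ if and only if at least $k_y$ selected points of class $y$ precede the $k_{1-y}$-th selected point of the opposite class, in the ordering by distance from $X_i$ and index. So $A_i$ consists of the points $j\ne i$ of class $y$ that precede this point, or of all of them if it does not exist, and $\tau_i=k_y-1$.

Use (4) to define $r_i(\theta)$ for every $\sigma\in\{0,1\}^N$, and let the $\sigma_j$ be independent fair bits for the moment. Put

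$$W_+=\{i:r_i(\theta)=1,\ f^*(X_i)\ne Y_i\},\qquad W_-=\{i:r_i(\theta)=0,\ f^*(X_i)=Y_i\}.$$

Within each class, Theorem 6 applies to $W_+$. After replacing $\sigma$ by $1-\sigma$, it also applies to $W_-$.

Given the $N$ pairs, there are at most $N^2$ essentially different values of $\theta$. Conditioning on $\sum_j\sigma_j=n$ multiplies probabilities by at most $N+1$. Taking $\gamma=4$, we find that with probability at least $1-c/n$, simultaneously for all $\theta$,

$$\hat g-g\le K(\hat g+g)^{2/3},\qquad b-\hat b\le K(\hat b+b)^{2/3},\qquad K=c\,n^{\eta/3}.$$

Here $\hat g$ and $g$ count the selected and unselected elements of $W_+$, and $\hat b$ and $b$ count those of $W_-$.

Since $Kx^{2/3}\le x/2+4K^3$ for $x\ge0$, the first inequality gives $\hat g-g\le4Kg^{2/3}+8K^3$. The second gives $b-\hat b\le2Kb^{2/3}$. Therefore

$$b-g\le\hat b-\hat g+6K(b+g)^{2/3}+8K^3.$$

Now take $\theta=\hat\theta$. We have $\hat b-\hat g=n\hat R_n(\hat\theta)$. By independence of the test sample, $\mathbf E(b-g)=nR_n$ and $\mathbf E(b+g)=nD_n$. The exceptional event contributes at most a constant to the expectations. Jensen's inequality completes the proof. $\square$

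For fixed $\theta$ we have $\mathbf E\hat R_n(\theta)=\mathbf EL(f_{n-1,\theta})-L^*$. Hence $\mathbf E\hat R_n(\hat\theta)\le R_n^*$.

By (1) and (A1), $R_n\ge2t(D_n-\bar c\,t^\alpha)$ for all $t>0$. For $\alpha>0$ this gives $D_n\le cR_n^{\alpha/(1+\alpha)}$, and for $\alpha=0$ we use $D_n\le1$. Put $\kappa=2\alpha/(3+3\alpha)$ and $a=c\,n^{\eta/3-1/3}$. Lemma 1, with $\eta/3$ in place of $\eta$, yields

$$R_n\le R_n^*+aR_n^\kappa+c\,n^{\eta/3-1}.$$

Since $\kappa/(1-\kappa)\le2$, we have

$$aR_n^\kappa\le\frac\epsilon2R_n+\frac4{\epsilon^2}\,a^{1/(1-\kappa)}.$$

Finally, $1/(1-\kappa)=(3+3\alpha)/(3+\alpha)\le3$, so $a^{1/(1-\kappa)}\le c\,n^{-(1+\alpha)/(3+\alpha)+\eta}$. The theorem follows from $(1-\epsilon/2)^{-1}\le1+\epsilon$. $\square$

### 3.2 Proofs of Theorems 2 and 3

By Theorem 1 it suffices to bound $R_n^*$ by a constant times (3), allowing a factor $\log n$ if $p=d=1$, and under (A4) by a constant times (2). We combine the covering argument of Kohler and Krzyżak (2007) with the peeling of Audibert and Tsybakov (2007), and claim no novelty for this step. We write $n$ for $n-1$ and assume that $n$ is large.

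Let $\Delta=|m-1/2|$, $G_j=\{2^j\delta<\Delta\le2^{j+1}\delta\}$ and $r_j=(2^j\delta/(2C))^{1/p}$ for $j\ge0$. Let $e(x)=\mathbf P\{f_{n,\theta}(x)\ne f^*(x)\}$. By (1) and (A1), the excess risk is at most

$$2\bar c\,\delta^{1+\alpha}+2\sum_{j\ge0}\int_{G_j}\Delta\cdot e\,d\mu.\tag{5}$$

Suppose that $x\in G_j$ has $\nu$ voters, all within distance $r_j$. By (A3) and Hoeffding's inequality, the conditional probability of a wrong vote, given $X_1,\dots,X_n$, is at most $\exp(-\nu\Delta(x)^2/2)$.

Let $V_h(x)$ be the ball or cell of $x$. Dividing $[0,1]^d$ into cubes shows that, for bounded $h$,

$$\int\frac{\mu(dx)}{\mu(V_h(x))}\le c\,h^{-d}.\tag{6}$$

*Families (K) and (P).* Choose $h\asymp\delta^{1/p}$ with $\sqrt d\,h\le r_0$. Averaging over the binomial number of voters gives

$$e(x)\le\exp\left(-n\mu(V_h(x))\Delta(x)^2/4\right)\qquad\text{if }\Delta(x)>\delta.$$

By $e^{-z}\le1/z$ and (6), the sum in (5) is at most $c/(n\delta^{1+d/p})$. The choice $\delta=n^{-p/(p(2+\alpha)+d)}$ gives (3).

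Under (A4), $\mu(V_h(x))\ge ch^d$ for $\mu$-almost all $x$. With $\delta=n^{-p/(2p+d)}$ we get $e\le\exp(-c4^j)$ on $G_j$, and (A1) gives (2).

*Family (N).* Choose $k=\lceil\delta^{-2}\rceil$. For $x\in G_j$, let $B$ be binomial with parameters $n$ and $\pi=\mu(S_{x,r_j})$. Then

$$e(x)\le\exp(-4^j/2)+\mathbf P\{B<k\}.$$

By (A1), the first term contributes at most $c\,\delta^{1+\alpha}$ to (5). Moreover, $\mathbf P\{B<k\}\le k\,\mathbf E(1+B)^{-1}\le k/(n\pi)$. By (6), the second term contributes at most

$$\frac c{n\delta^{1+d/p}}\sum_{j:\,2^j\delta\le1/2}2^{j(1-d/p)}.$$

Take $\delta=n^{-p/(p(2+\alpha)+d)}$. The sum is bounded if $p<d$, and is at most $c\log n$ if $p=d=1$.

Under (A4), take for $\delta$ a large multiple of $n^{-p/(2p+d)}$. Then $n\pi\ge2^{j+1}k$. Chernoff's bound gives $\mathbf P\{B<k\}\le\exp(-2^{j-2})$, and (2) follows.

*The minimax risk.* The upper bound (3) was just proved for (K), in all cases. The standard lower bound puts mass on $\{m=1/2\}$, so we give the small modification needed for (A1).

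Let $\delta=n^{-p/(p(2+\alpha)+d)}$. Place $M\asymp\delta^{-d/p}$ atoms of mass $w=\delta^\alpha/(2M)$ in $[0,1/4]^d$, at mutual distances at least $(2\delta)^{1/p}$. On them let $m=1/2\pm\delta$, with independent fair signs. Put the remaining mass at $(1,\dots,1)$, with $m=1$ there. Then (A1) holds, and $m$ extends to a $[0,1]$-valued function satisfying (A3).

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $c\,nw\delta^2\le c$. So every classifier errs at each of the $M$ atoms with probability bounded away from zero. Its average excess risk is therefore at least $c\,\delta Mw\ge c\,\delta^{1+\alpha}$. $\square$

### 3.3 Proof of Theorem 4

All atoms lie on the first coordinate axis and $m$ depends only on that coordinate, so we may take $d=1$. Let $\epsilon>0$ be a small absolute constant. For an integer $k$ put

$$\delta=\epsilon/\sqrt k,\qquad M=\lceil\epsilon\sqrt k\log k\rceil,\qquad T=\lfloor k^{1/5}\rfloor.$$

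Let $k$ be the largest integer with $10Mk\le n\delta^\alpha$. Then $Mk/n\asymp\delta^\alpha$ and $\delta\asymp(\log n/n)^{1/(3+\alpha)}$.

**The distribution.** For $1\le j\le M$ there is a main atom $x_j$ of mass $4k/n$, and there are satellites $x_{j,1},\dots,x_{j,T}$ of mass $T/n$ each. Their positions are as follows.

- For (K) and (N), $x_j=j/(8M)$ and $x_{j,l}=x_j+h_l$, where $h_l=l/(32MT)$.
- For (P), with $\nu=20MT$, $x_j=(3j+\frac12)/\nu$ and $x_{j,l}=(3j+1)/(\nu-l+\frac12)$. Here we put $h_l=1/(\nu-l)$.

For (K) and (P), the ball or cell of $x_j$ with parameter $h_l$ contains exactly the atoms $x_j,x_{j,1},\dots,x_{j,l}$.

All these atoms lie in $[0,1/4]$ and have total mass at most $\delta^\alpha/2$. Put the remaining mass at $3/4$. Let $m=1/2+\delta$ on $[0,1/4]$, $m=1$ on $[3/4,1]$, and let $m$ be linear in between. Then (A1)–(A3) hold and $f^*\equiv1$.

Each family contains the majority vote over $n-1$ observations, and $\mathbf EY\ge3/4$. Hoeffding's inequality gives $R_n^*\le e^{-(n-1)/8}$.

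With probability tending to one, each main atom receives between $3k$ and $5k$ points, each satellite between $T/2$ and $2T$, and the atom $3/4$ at least $n/3$. We condition on such $X_1,\dots,X_n$. The satellites then carry $o(M\sqrt k)$ points in total.

Let $S_j$ be the sum of $2Y_i-1$ over the points at $x_j$. For $0\le l\le T$ define $S_{j,l}$, and for $l\ge1$ a candidate $\theta_l$, as follows.

- For (K) and (P), $S_{j,l}$ is the corresponding sum over $x_j$ and its first $l$ satellites, and $\theta_l=h_l$.
- For (N), $S_{j,l}$ is the sum over the first $k+lT$ points at $x_j$, and $\theta_l=k+lT-1$.

Call $l\ge1$ *clean* if $|S_{j,l}|\ge2$ for all $j$. For clean $l$, every deleted decision of $\theta_l$ at $x_j$ equals $1_{\{S_{j,l}>0\}}$. The deleted decisions at $3/4$ are correct. Hence

$$n\hat R_n(\theta_l)\le\sum_jS_j1_{\{S_{j,l}<0\}}+o(M\sqrt k).\tag{7}$$

**Some $l$ is clean.** Condition on the labels entering the sums $S_{j,l-1}$, $j\le M$. The events $\{|S_{j,l}|\le1\}$ are then independent, with probabilities $\pi_{j,l}\le c/\sqrt T\le1/2$. So $l$ is clean with conditional probability at least $\exp(-2\sum_j\pi_{j,l})$.

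Also $\mathbf E\pi_{j,l}\le c_1/\sqrt k$, with an absolute constant $c_1$. By two applications of Markov's inequality, with probability at least $3/4$, at least $T/2$ values of $l$ satisfy

$$\sum_j\pi_{j,l}\le16c_1\epsilon\log k.$$

For small $\epsilon$, each such $l$ is clean with conditional probability at least $k^{-1/10}$. Whether $l$ has this property is known before step $l$. So the probability that there are $T/2$ such values and none is clean is at most $(1-k^{-1/10})^{T/2}\to0$. Thus a clean $l$ exists with probability at least $3/4-o(1)$.

**The deleted estimate is too small.** For (N), $S_j-S_{j,l}$ is independent of $S_{j,l}$ and has mean at most $10k\delta$. For (K) and (P), $|S_j-S_{j,l}|\le2T^2$. By the central limit theorem, $\mathbf E(S_{j,l})_-\ge\sqrt k/4$ for small $\epsilon$ and large $k$. Consequently

$$\mathbf E\,S_j1_{\{S_{j,l}<0\}}\le-\sqrt k/4+10k\delta+2T^2\le-\sqrt k/5.$$

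The terms in (7) are independent, and $\mathbf ES_j^2\le6k$. By Chebyshev's inequality and $T/M\to0$, with probability tending to one the sum in (7) is at most $-M\sqrt k/6$ for all $l$. Using also Markov's inequality, we get with probability at least $1/2-o(1)$

$$n\hat R_n(\hat\theta)\le-M\sqrt k/7\qquad\text{and}\qquad\sum_jS_j^2\le24Mk.\tag{8}$$

**The selected rule is bad.** Deleting a point cannot increase the number of votes for its own class or decrease the number against it. So $f_{n,\theta}(X_i)\ne Y_i$ implies $f_\theta^{(i)}(X_i)\ne Y_i$. With $J=\{j:\hat f_n(x_j)=0\}$, this gives

$$n\hat R_n(\hat\theta)\ge\sum_{j\in J}S_j-o(M\sqrt k).$$

By (8) and the Cauchy–Schwarz inequality, $|J|\ge cM$. On this event the excess risk is at least $2\delta\cdot|J|\cdot4k/n\ge c\,\delta^{1+\alpha}$. $\square$

### 3.4 Proof of Theorem 5

For a small constant $\epsilon>0$ put

$$\nu=\lceil\epsilon\,n^{\frac{1+\alpha}{3+\alpha}}\rceil,\qquad k=n/\nu,\qquad\delta=\epsilon/\sqrt k,\qquad a=\delta^\alpha/2,$$

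and let $m(x)=\frac12+\delta+\frac14(x-a)_+^p$. Then (A3) holds. So does (A1), because $\alpha\le1/p$. Moreover, $f^*\equiv1$ and $\Delta=m-1/2\ge\delta$.

Consider $h=1/\nu$. With probability tending to one, every cell contains between $k/2$ and $2k$ points. Condition on such cell counts. Let $S_j$ be the sum of $2Y_i-1$ over cell $j$, and let $\Delta_j$ be the average of $\Delta$ over that cell. The binomial formula gives

$$\mathbf P\{|S_j|\le1\}\le c\,k^{-1/2}e^{-k\Delta_j^2}\le c\,k^{-1/2}e^{-\sqrt k\Delta_j}.$$

By Jensen's inequality and (A1),

$$\sum_j\mathbf P\{|S_j|\le1\}\le c\,\nu k^{-1/2}\,\mathbf Ee^{-\sqrt k\Delta(X)}\le c\,nk^{-(3+\alpha)/2}\le1/4$$

if $\epsilon$ is small. When $|S_j|\ge2$ for all $j$, we have $n\hat R_n(1/\nu)=-\sum_j(S_j)_-$.

The number of cells inside $[0,a]$ is of order $\sqrt k$. For each of them, independently, $(S_j)_-\ge\sqrt k/10$ with probability at least $1/4$, by the central limit theorem. Hence $n\hat R_n(\hat\theta)\le-ck$ with probability at least $1/2$.

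Since $\mathbf EY-1/2$ is bounded away from zero, $\hat R_n(1)=0$ outside an event of probability at most $e^{-cn}$. So $\hat R_n(\hat\theta)\le0$ outside that event, and $\mathbf E\hat R_n(\hat\theta)\le-ck/n$ for large $n$.

Apply Lemma 1 with a small $\eta'<2/(3+\alpha)$. Since $R_n\ge0$ and $k\asymp n^{2/(3+\alpha)}$, it yields $D_n\ge c\,n^{-3\eta'/2}k^{3/2}/n$. By (1),

$$R_n\ge2\delta D_n\ge c\,n^{-3\eta'/2}\,k/n,$$

and $k/n\asymp n^{-(1+\alpha)/(3+\alpha)}$. $\square$

### 3.5 Proof of Theorem 6

We may assume that $N$ is large. Put $\lambda=\log^2N$, so that $e^{-\lambda/2}$ decays faster than every power of $N$.

A *system of radius $\rho\in[0,N]$* consists of $I$, $(A_i)$ and $(\tau_i)$ as in the theorem, together with a center $A\subseteq[N]$ such that $|A_i\triangle A|\le\rho$ for all $i\in I$. For such a system put

$$a_i=1_{A_i}-1_A,\qquad u_i=\langle a_i,\sigma\rangle-\tau_i,\qquad W=\{i\in I:u_i>0\},\qquad Z=\sum_{i\in W}\xi_i.$$

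The theorem is the case $A=\emptyset$. Since $i\notin A_i$, we have $a_{ii}\in\{0,-1\}$. Without changing $W$ we may assume $\tau_i\ge-N-1$, so that $u_i\le2N+1$.

Lemma 2 bounds $Z$ when few of the overshoots $u_i$, $i\in W$, are small. Lemmas 3 and 4 show that this is the case, apart from boundedly many subsystems of much smaller radius. These subsystems are handled by induction.

The decomposition into dyadic blocks in the first lemma is adapted from Bousquet, Klochkov and Zhivotovskiy (2020).

**Lemma 2** *For a system of radius $\rho\ge1$, put $\Lambda=|W|+\sqrt\rho\sum_{i\in W}1/u_i$. For every $\gamma>0$, with probability at least $1-cN^{-\gamma}$,*

$$Z\le\lambda^2\Lambda^{2/3}.$$

**Proof.** For every $t>0$,

$$|\{i:0<u_i\le t\}|\le t\Lambda/\sqrt\rho.\tag{9}$$

Let $J=\lfloor\log_2\rho\rfloor$. There are nested partitions $\Pi_0,\dots,\Pi_J$ of $[N]$, with $|\Pi_l|\le2^l$, such that

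$$|B\cap(A_i\triangle A)|\le\lambda\rho2^{-l}\qquad(i\in I,\ B\in\Pi_l).$$

To see this, give each index a random binary string and let $\Pi_l$ be determined by the first $l$ digits. By Chernoff's bound, each of the at most $2N^2$ requirements fails with probability at most $e^{-\lambda}$. Fix such partitions.

Let $u_i^l$ be the value of $u_i$ after $\sigma_j$ is replaced by $1/2$ for all $j$ in the block of $\Pi_l$ containing $i$. Put

$$t_l=\lambda\sqrt{\rho2^{-l}},\qquad g_i=1_{\{u_i>0\}},\qquad g_i^l=1_{\{u_i^l>t_l\}}.$$

By Hoeffding's inequality, $|u_i^l-u_i|\le t_l$ for all $i$ and $l$, outside an event of probability at most $cN^{-\gamma}$. Then

$$1_{\{u_i>2t_l\}}\le g_i^l\le g_i.\tag{10}$$

We add one more level. Within a block of $\Pi_J$, draw an arc from $i\in I$ to $j\ne i$ if $a_{ij}\ne0$. The out-degrees are at most $2\lambda$, so every subgraph has a vertex of degree at most $4\lambda$. Hence the block splits into at most $5\lambda$ sets containing no arc. These sets form $\Pi_{J+1}$.

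Let $g_i^{J+1}$ be the value of $g_i$ when $\sigma_i$ is set to 1. Since $a_{ii}\in\{0,-1\}$,

$$1_{\{u_i>1\}}\le g_i^{J+1}\le g_i\qquad\text{and}\qquad\xi_ig_i\le\xi_ig_i^{J+1}.\tag{11}$$

Put $g_i^{-1}=0$ and $d_i^l=g_i^l-g_i^{l-1}$. For $B\in\Pi_l$, the variables $d_i^l$, $i\in B\cap I$, depend only on the $\sigma_j$ with $j\notin B$. We apply Hoeffding's inequality conditionally on these. Outside a further event of probability at most $cN^{-\gamma}$,

$$\sum_{i\in B\cap I}\xi_id_i^l\le\Big(2\lambda\sum_{i\in B\cap I}(d_i^l)^2\Big)^{1/2}\qquad\text{for all $l$ and $B\in\Pi_l$.}$$

By (10) and (11), $d_i^0\ne0$ implies $i\in W$. For $l\ge1$, $d_i^l\ne0$ implies $0<u_i\le2t_{l-1}$. So by (9), at most $3\lambda2^{-l/2}\Lambda$ of the $d_i^l$ are nonzero. Since $|\Pi_l|\le5\lambda2^l$, the Cauchy–Schwarz inequality gives

$$Z_l:=\sum_{i\in I}\xi_id_i^l\le(30\lambda^3\Lambda)^{1/2}\,2^{l/4}\qquad(0\le l\le J+1).$$

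We may assume $W\ne\emptyset$, so that $\Lambda\ge1$. Let $l_*=\lfloor\frac23\log_2\Lambda\rfloor$. If $l_*\le J$, then (9) and (10) give

$$Z\le\sum_{l\le l_*}Z_l+2\lambda2^{-l_*/2}\Lambda.$$

If $l_*>J$, then (11) gives $Z\le\sum_{l\le J+1}Z_l$. In both cases $Z\le c\lambda^{3/2}\Lambda^{2/3}$, with an absolute constant $c$. $\square$

Fix $s>0$. Call a set *far* from an algebra of subsets of $[N]$ if it differs from every member of the algebra in more than $s$ elements. Call $(i_1,\dots,i_q)\in I^q$ *free* if, for each $l$, $A_{i_l}$ is far from the algebra generated by $A,A_{i_1},\dots,A_{i_{l-1}}$. The entries of a free tuple are distinct. Let

$$G=\{\sigma:|\langle a_i,\xi\rangle|\le\sqrt{\lambda\rho}\text{ for all }i\in I\}.$$

By Hoeffding's inequality, $\mathbf P(G^c)\le2Ne^{-\lambda/2}$.

The next lemma bounds the probability that $q$ constraints of a polytope are tight at once. The use of disjoint normal cones follows the Gaussian argument of Nazarov (2003). For a single tight constraint on the discrete cube, see Kane (2014) and O'Donnell, Servedio and Tan (2022).

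**Lemma 3** *Consider a system of radius $\rho\ge1$. Let $\tau_i'\in\mathbb Z\cup\{\infty\}$ and*

$$Q=\{\sigma\in\{0,1\}^N:\langle a_i,\sigma\rangle\le\tau_i'\text{ for all }i\in I\}.$$

*Let $Q^*$ consist of those $\sigma\in Q\cap G$ for which equality holds at all entries of some free $q$-tuple. Then, with $c_q$ depending only on $q$,*

$$\mathbf P(Q^*)\le c_q\left(\sqrt{\lambda\rho}/s\right)^q.$$

**Proof.** Let $y$ be uniform on $[-1,1]^N$. For $\sigma\in Q$, let $C_\sigma$ be the event that $\sigma$ is the unique maximizer of $\langle y,\cdot\rangle$ over $Q$. These events are disjoint. We bound $\mathbf P(C_\sigma)$ from below for $\sigma\in Q^*$.

Fix such a $\sigma$ and a free tuple as in the definition of $Q^*$. Put $\epsilon=1/(2q\sqrt{\lambda\rho})$ and $v(z)=\sum_lz_la_{i_l}$. For $z\in[0,\epsilon]^q$ and $v=v(z)$, we have $\|v\|_2\le1/2$ and $|\langle v,\xi\rangle|\le1/2$. Define

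$$O_z=\{y:\xi_j(y_j-v_j)>0\text{ for all }j\}.$$

Let $y\in O_z$ and $\sigma'\in Q\setminus\{\sigma\}$. Then $\langle y-v,\sigma-\sigma'\rangle>0$. Also $\langle v,\sigma-\sigma'\rangle\ge0$, because $z\ge0$ and the constraints $i_1,\dots,i_q$ are tight at $\sigma$. Hence $O_z\subseteq C_\sigma$.

For $z,z'\in[0,\epsilon]^q$ and $v'=v(z')$,

$$2^N\mathbf P(O_z)=\prod_j(1-\xi_jv_j)\ge e^{-\langle\xi,v\rangle-\|v\|_2^2}\ge e^{-1}\tag{12}$$

and

$$2^N\mathbf P(O_z\cap O_{z'})=\prod_j\left(1-\max\{\xi_jv_j,\xi_jv_j'\}\right)\le e^{1/2}\,e^{-\|v(z-z')\|_1/2}.\tag{13}$$

Next we claim that

$$\int_{\mathbb R^q}e^{-\|v(z)\|_1/2}\,dz\le c_qs^{-q}.\tag{14}$$

Among the functions that are constant on the atoms of an algebra, a best $\ell_1$-approximation of an indicator can be chosen to be an indicator. So freeness implies that $a_{i_l}$ has $\ell_1$-distance more than $s$ from the span of $a_{i_1},\dots,a_{i_{l-1}}$.

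Let $K_l=\{z\in\mathbb R^l:\|z_1a_{i_1}+\dots+z_la_{i_l}\|_1\le1\}$. On $K_l$ we have $|z_l|\le1/s$. Each section of $K_l$ with fixed $z_l$ lies in a translate of $2K_{l-1}$. By induction, $\operatorname{vol}(K_q)\le c_qs^{-q}$. By homogeneity, the integral in (14) equals $2^qq!\operatorname{vol}(K_q)$. This proves the claim.

The function $\phi(y)=\epsilon^{-q}\int_{[0,\epsilon]^q}1_{O_z}(y)\,dz$ vanishes outside $C_\sigma$. By (12)–(14),

$$\mathbf E\phi\ge e^{-1}2^{-N}\qquad\text{and}\qquad\mathbf E\phi^2\le c_q2^{-N}(\epsilon s)^{-q}.$$

Therefore

$$\mathbf P(C_\sigma)\ge\frac{(\mathbf E\phi)^2}{\mathbf E\phi^2}\ge c_q^{-1}2^{-N}(\epsilon s)^q.$$

Summing over $\sigma\in Q^*$ proves the lemma. $\square$

For an algebra $\mathcal A$, let $I_{\mathcal A}$ be the set of $i\in I$ for which $A_i$ is far from $\mathcal A$. Random thresholds turn Lemma 3 into a bound relative to the realized value of $|W|$.

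**Lemma 4** *Let $\beta,\gamma>0$ and let $q>(\gamma+1)/\beta$ be an integer. Consider a system of radius $\rho\ge1$ and put $s=\rho N^{-\beta}$. With probability at least $1-cN^{-\gamma}$ there is an algebra $\mathcal A$, generated by $A$ and fewer than $q$ of the sets $A_i$, such that*

$$\sqrt\rho\sum_{i\in W\cap I_{\mathcal A}}\frac1{u_i}\le N^{2\beta}|W|.$$

**Proof.** Suppose that no such algebra exists for $\sigma$. Then $W\ne\emptyset$. Summing over one index after another, we obtain

$$\sum_{\substack{(i_1,\dots,i_q)\in W^q\\ \text{free}}}\ \prod_{l=1}^q\frac1{u_{i_l}}\ge\left(\frac{N^{2\beta}|W|}{\sqrt\rho}\right)^q.\tag{15}$$

For $w\in\{1,2,4,\dots\}$, let $E_w$ be the set of $\sigma\in G$ that satisfy (15) and $w/2<|W|\le w$.

Let $H=\sum_{u=1}^{2N+1}1/u\le\lambda$. Take independent variables $U_i$, also independent of $\sigma$, with

$$\mathbf P\{U_i=u\}=\frac1{2wHu}\quad(1\le u\le2N+1),\qquad\mathbf P\{U_i=\infty\}=1-\frac1{2w}.$$

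Define $Q^*$ with the thresholds $\tau_i'=\tau_i+U_i$.

Fix $\sigma\in E_w$ and a free tuple in $W^q$. Suppose that $U_i=u_i$ at the entries of the tuple and $U_i=\infty$ at all other $i\in W$. Then $\sigma\in Q^*$. Since $(1-1/(2w))^w\ge1/2$, this event has probability at least

$$\frac12(2wH)^{-q}\prod_l\frac1{u_{i_l}}.$$

Tuples with different sets of entries give disjoint events. So by (15),

$$\mathbf P\{\sigma\in Q^*\mid\sigma\}\ge\frac1{2\,q!}\left(\frac{N^{2\beta}}{4\lambda\sqrt\rho}\right)^q\qquad(\sigma\in E_w).$$

On the other hand, Lemma 3 bounds $\mathbf P\{\sigma\in Q^*\mid U\}$ for every value of $U=(U_i)$. By Fubini's theorem,

$$\mathbf P(E_w)\le c_q\left(\frac{\lambda^{3/2}\rho}{sN^{2\beta}}\right)^q=c_q\left(\lambda^{3/2}N^{-\beta}\right)^q.$$

Sum over the $O(\log N)$ relevant values of $w$ and add $\mathbf P(G^c)$. $\square$

**End of the proof.** Put $\beta=\eta/2$. We show by induction on $t=0,1,2,\dots$ that for every $\gamma>0$ there is a constant $c=c(t,\beta,\gamma)$ such that every system of radius $\rho<N^{t\beta}$ satisfies

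$$\mathbf P\{Z>c\,N^{2\beta}|W|^{2/3}\}\le c\,N^{-\gamma}.\tag{16}$$

If $\rho<1$, then all $a_i$ vanish, $W$ is deterministic, and (16) follows from Hoeffding's inequality. This covers $t=0$.

Assume the claim for $t$, and let $1\le\rho<N^{(t+1)\beta}$. Then $s=\rho N^{-\beta}<N^{t\beta}$. Choose $q$ as in Lemma 4. There are at most $N^q$ algebras of the kind considered there, each with at most $2^{2^q}$ members.

For each such algebra $\mathcal A$, fix a partition of $I\setminus I_{\mathcal A}$ into sets $I_{\mathcal A,B}$, $B\in\mathcal A$, such that $|A_i\triangle B|\le s$ for $i\in I_{\mathcal A,B}$. With $\gamma+q+1$ in place of $\gamma$, we apply

- Lemma 2 to the subsystem with index set $I_{\mathcal A}$, for every $\mathcal A$;
- the induction hypothesis to the system with index set $I_{\mathcal A,B}$, center $B$ and thresholds $\tau_i-b$, for every $\mathcal A$, every $B\in\mathcal A$ and every integer $b$ with $|b|\le N$.

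All these systems are deterministic. By the union bound, all their conclusions and that of Lemma 4 hold together with probability at least $1-cN^{-\gamma}$.

On this event, take the algebra $\mathcal A$ provided by Lemma 4. The subsystem $I_{\mathcal A}$ has $\Lambda\le2N^{2\beta}|W|$. Hence

$$\sum_{i\in W\cap I_{\mathcal A}}\xi_i\le\lambda^2\left(2N^{2\beta}|W|\right)^{2/3}\le c\,N^{2\beta}|W|^{2/3}.$$

For $B\in\mathcal A$, take $b=\langle1_B-1_A,\sigma\rangle$. Then $\langle1_{A_i}-1_B,\sigma\rangle>\tau_i-b$ if and only if $u_i>0$. So the induction hypothesis gives

$$\sum_{i\in W\cap I_{\mathcal A,B}}\xi_i\le c\,N^{2\beta}|W|^{2/3}.$$

Adding these at most $2^{2^q}+1$ inequalities proves (16) for $t+1$.

Theorem 6 is the case $A=\emptyset$, $\rho=N$ and $t>1/\beta$. $\square$
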